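\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Amp}{\mathrm{Amp}}
\newcommand{\AI}{W_{\mathrm{AI}}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\one}{\mathbf{1}}

\title{When Does AI Narrow Productivity Gaps?\\ A Trichotomy for Average--Max Jobs under Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AI assistance narrows the gap between weaker and stronger workers in some field studies and widens it in others.
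We determine how this depends on the structure of the job, in the framework of Celis, Huang, and Vishnoi.
We assume that subskill errors are independent and have log-concave distribution functions, and that the two workers and the tool can be ranked on each subskill in the reversed hazard rate order.
Let $A(\eps)$ be the worst-case factor by which a tool increases the ratio of the stronger worker's success probability to the weaker worker's, when the latter starts at $\eps$ or more.
For every fixed monotone job with a closed success set, we prove $A(\eps)=\eps^{-\rho+o(1)}$ as $\eps\to0$, where $\rho\in[0,1]$ is an explicit, noise-free index of complementarity.
For the framework's jobs built from averages and maxima, we prove a trichotomy: $A$ is identically $1$, polylogarithmic in $1/\eps$, or polynomial in $1/\eps$.
We give an exact structural criterion for each case.
Among these jobs, every tool weakly narrows every relative gap if and only if errors aggregate along a tree.
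\end{abstract}

\section{Introduction}

Studies of customer support and professional writing find that generative AI helps weaker workers the most \cite{BLR,NZ}.
A study of entrepreneurs finds the reverse \cite{Otis}.
An organization that wants to predict the effect of a tool on its own workforce needs to know which features of the work decide between these outcomes.

Celis, Huang, and Vishnoi \cite{CHV} introduced a framework in which this question is precise.
A job consists of tasks, tasks draw on skills, and each skill has a decision-level and an action-level subskill.
An assisted worker hands to the tool the subskills that it performs better.
Their Corollary~3.4 gives a sufficient condition for \emph{productivity compression}.
It concerns two workers with identical decision-level ability, one of whom almost always fails while the other almost always succeeds.
It leaves open the case in which workers differ in abilities that the tool does not supply, and it does not identify the role of the task-skill graph.
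This leads to the question studied here: \emph{In which jobs is AI bound to narrow the gap between workers, and how far can it widen the gap in the others?}

Overlapping tasks show that the answer must depend on the job.
Suppose two tasks must both be passed and share a noisy skill.
The first also needs judgment, and the second also needs routine execution.
Two workers who execute poorly can have the same success rate even though their judgment differs.
A tool that repairs execution then helps only the one with better judgment.

We measure the gap by the ratio of success probabilities, so that compression means a larger percentage gain for the weaker worker.
We write $A(\eps)$ for the worst-case factor by which a tool increases this ratio when the weaker worker starts with success probability at least $\eps$.
Always $1\le A(\eps)\le1/\eps$.

\smallskip\noindent{\bf Our contributions.}
All results assume independent subskill errors with log-concave distribution functions that can be ranked in the reversed hazard rate order (Assumption~\ref{as:main}).
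This covers each noise model of \cite{CHV} at a common noise level, with arbitrary average abilities.
Lower bounds use the whole class of such distributions.
\begin{itemize}
\item \emph{Trichotomy:} if each of the three aggregation functions is an average or a maximum, then $A(\eps)$ is identically $1$, polylogarithmic, or polynomial in $1/\eps$. We determine the case for every task-skill graph and all positive weights (Theorem~\ref{thm:tri}).
\item \emph{Exact exponent:} for every fixed monotone job with a closed success set, $A(\eps)=\eps^{-\rho+o(1)}$, where $\rho$ measures the failure of a gross substitutes condition (Theorem~\ref{thm:exp}).
\item \emph{Guarantees for jobs of any size:} among jobs with a convex success set, $\rho=0$ exactly when the relative gap cannot widen as long as the assisted stronger worker is certain to succeed (Theorem~\ref{thm:exch}). In tree jobs it can never widen (Theorem~\ref{thm:tree}).
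\item \emph{Inequality:} in tree jobs, a tool cannot raise the variance of log productivity in a positively associated workforce (Corollary~\ref{cor:pop}).
\end{itemize}

\paragraph{Related work.}
The closest earlier result is the sufficient condition in \cite{CHV}.
Other models trace unequal gains from AI to verification ability \cite{HXV}, effort and skill formation \cite{ALZ}, judgment \cite{AGG}, or the organization of firms \cite{IT}.
Here workers make no strategic choices, and we classify the jobs themselves.

Compression turns out to be a negative dependence property of errors conditioned on success.
Such properties are known for sums of log-concave variables \cite{Efron,JP}, for certain tree-structured measures \cite{Pem}, and for generalized Orlicz balls \cite{PW}.
Rayleigh matroids \cite{CW} are a Boolean analogue.
Theorem~\ref{thm:tree} belongs to this tradition and rests on a classical composition inequality \cite{JKP}.
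Our main contributions are its converse for average--max jobs and the size of the failure outside the tree class.

Three further ingredients are borrowed.
The duality between gross substitutes \cite{KC} and exchange properties is known in discrete and convex settings \cite{Mur,LS}, and the equivalence of (a) and (b) in Theorem~\ref{thm:exch} is a version of it.
The proof of (c) adapts the coordinate-splitting method of van den Berg and Kesten \cite{BK}.
Lemma~\ref{lem:cycle} is part of Fagin's theory of $\gamma$-acyclic hypergraphs \cite{Fagin}; see also \cite{ACF}.
We prove the versions we need.

\section{Model}

\paragraph{The job model.}
Following \cite{CHV}, there are $n$ skills and $m$ nonempty tasks $T_1,\dots,T_m\subseteq[n]$.
Skill $j$ has a decision-level subskill $(j,1)$ and an action-level subskill $(j,2)$.
We index the $N=2n$ subskills by $e$.
Monotone functions $h,g,f$ turn subskill errors $\zeta\in[0,1]^N$ into the job error
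\[
\Err(\zeta)=f\big(g(\{h(\zeta_{j1},\zeta_{j2})\}_{j\in T_1}),\dots,g(\{h(\zeta_{j1},\zeta_{j2})\}_{j\in T_m})\big).
\]
The \emph{success set} is $K=\{\zeta:\Err(\zeta)\le\tau\}$.
It is down-closed in $[0,1]^N$, and we always assume that it is nonempty and closed.
Theorems~\ref{thm:exp} and~\ref{thm:exch} apply to any such set.

In an \emph{average--max job}, each of $h,g,f$ is a maximum or an average.
The average $h$ is unweighted, the average $g$ uses skill weights $w_j>0$, and the average $f$ uses task weights $v_i>0$ summing to $1$.
For these jobs we assume that $0<\tau<1$ and that every skill lies in some task.

\paragraph{The worker model.}
A worker $W$, human or AI, has independent errors $\zeta_e$ with distribution functions $W_e$ on $[0,1]$.
The success probability is $P(W)=\Pr[\zeta\in K]$.
A distribution function $F$ is \emph{at least as able as} $G$, written $F\succeq G$, if
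\begin{equation}\label{eq:order}
F(s)G(t)\ge F(t)G(s)\qquad\text{for all }s\le t.
\end{equation}
This is the reversed hazard rate order.
It says that $F$ has stochastically smaller errors than $G$, even after conditioning on any upper bound for the error.
We write $V\succeq W$ if $V_e\succeq W_e$ for all $e$.

Workers $V,W$ are \emph{comparable} if, for each $e$, either $V_e\succeq W_e$ or $W_e\succeq V_e$.
The direction may depend on $e$.
The \emph{merged worker} $V\sqcup W$ uses the abler distribution on each subskill, and $V\sqcap W$ uses the other one.

\paragraph{Measuring compression.}
Consider a weaker worker $W_1$, a stronger worker $W_2$, and a tool $\AI$.
Put $P_i=P(W_i)$ and $P_i'=P(W_i\sqcup\AI)$.
The \emph{amplification} is
\[
\Amp=\frac{P_2'/P_1'}{P_2/P_1}.
\]
The measure in \cite{CHV} is the difference $\mathrm{PC}=|P_2-P_1|-|P_2'-P_1'|$.
We use ratios because a tool that doubles everyone's output also doubles every difference, while leaving all shares of output unchanged.

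\section{Theoretical results}\label{sec:results}

We first find the order of worst-case amplification for an arbitrary job.
We then give two guarantees that do not depend on the size of the job, and classify average--max jobs.
Proofs are in Appendix~\ref{sec:proofs}.

\subsection{Notation and assumptions}

\begin{assumption}[\bf Admissible workers]\label{as:main}
All distribution functions are log-concave, $W_2\succeq W_1$, the tool is comparable with both workers, and $P_1>0$.
\end{assumption}

\noindent
Point masses and log-concave densities have log-concave distribution functions.
For $\eps\in(0,1)$, let $A(\eps)$ be the supremum of $\Amp$ over admissible triples with $P_1\ge\eps$.
Since $P_2,P_1'\ge P_1$, we have $1\le A(\eps)\le1/\eps$.
A job is \emph{equalizing} if $A\equiv1$.

\paragraph{Repair costs.}
For vectors, $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum.
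Let $l\le u$ in $[0,1]^N$ with $l\in K$.
For prices $p\in\R_{\ge0}^N$, define
\[
R(p)=R_{l,u}(p)=\min\{p\cdot(u-z):z\in K,\ l\le z\le u\}.
\]
This is the cheapest way to repair an attempt with errors $u$ when no error can be reduced below $l$.

\begin{definition}[\bf Complementarity index]
The index $\rho$ of a job is the least $\rho\ge0$ such that, for all $l,u,p,q$,
\begin{equation}\label{eq:rho}
R(p)+R(q)\le R(p\wedge q)+(1+\rho)R(p\vee q).
\end{equation}
\end{definition}

\noindent
Since $R$ is nonnegative and nondecreasing, $\rho\le1$.
The case $\rho=0$ says that repair costs are supermodular in prices, which is a gross substitutes condition on the repairs.

\subsection{The amplification exponent}

\begin{theorem}[\bf Exact exponent of amplification]\label{thm:exp}
For every job and every $\eps\in(0,1)$,
\[
A(\eps)\le\big(2N+2\ln(1/\eps)\big)^{3N}\eps^{-\rho}.
\qquad\text{Moreover,}\qquad
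\lim_{\eps\to0}\frac{\ln A(\eps)}{\ln(1/\eps)}=\rho .
\]
\end{theorem}

\noindent
Thus amplification in a fixed job is either at most polylogarithmic or of polynomial order, and a deterministic property of the job decides which.
No convexity or Lipschitz condition is needed.

\subsection{Guarantees for jobs of any size}

A job has the \emph{exchange property} if the following holds.
Take any $z,z'\in K$ and any subset $S$ of $J=\{e:z_e<z_e'\}$.
Then there are $y,y'\in K$ between $z\wedge z'$ and $z\vee z'$ with
\[
y+y'=z+z',\qquad y=z\text{ on }S,\qquad y=z'\text{ on }J\setminus S.
\]
In words, two successful attempts can swap any of the errors in $J$ and compensate on the other subskills.

\begin{theorem}[\bf Compression and exchange]\label{thm:exch}
If $K$ is convex, the following are equivalent:
\begin{enumerate}
\item[(a)] $\rho=0$;
\item[(b)] the job has the exchange property;
\item[(c)] $\Amp\le1$ for every admissible triple with $P_2'=1$.
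\end{enumerate}
\end{theorem}

\noindent
Every average--max job has a convex success set.
Removing the condition $P_2'=1$ requires more structure.

\begin{definition}[\bf Tree job]
Take a finite rooted tree and attach each subskill to one node.
Give each subskill and each non-root node a convex nondecreasing function $\varphi$ with values in $(-\infty,\infty]$, and set $\varphi(\infty)=\infty$.
The load of node $x$ is
\[
L_x=\sum_{e\text{ attached to }x}\varphi_e(\zeta_e)+\sum_{c\text{ child of }x}\varphi_c(L_c).
\]
A job is a \emph{tree job} if $K=\{\zeta:L_{\mathrm{root}}\le0\}$ for some such tree.
\end{definition}

\noindent
Taking $\varphi(s)=s$ for $s\le b$ and $\varphi(s)=\infty$ otherwise imposes a tolerance $b$ on a group of subskills.
So any system of tolerances on nested or disjoint groups, with common subskill weights, is a tree job.

\begin{theorem}[\bf Tree jobs are equalizing]\label{thm:tree}
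In a tree job, comparable workers $V,W$ with log-concave distribution functions satisfy
\[
P(V\sqcup W)\,P(V\sqcap W)\le P(V)\,P(W).
\]
Consequently, $A\equiv1$.
\end{theorem}

\subsection{The trichotomy}

Call the task-skill graph \emph{composable} if the union and the intersection of any two tasks are each a disjoint union of zero or more tasks.
The \emph{core} $U_j$ of skill $j$ is the intersection of all tasks containing $j$.
The \emph{core diagram} is the graph whose nodes are the nonempty intersections of one or more cores.
Two nodes are adjacent if one strictly contains the other and no node lies strictly between them.

\begin{theorem}[\bf Trichotomy for average--max jobs]\label{thm:tri}
Every average--max job has exactly one of the following types, where the bounds hold for all $\eps\in(0,1)$:
\begin{enumerate}
\item[I.] it is a tree job, and $A(\eps)=1$;
\item[II.] $\max\{1,\tfrac16\ln(1/\eps)\}<A(\eps)\le(2N+2\ln(1/\eps))^{3N}$;
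\item[III.] $A(\eps)\ge\eps^{-c}$, for a constant $c>0$ depending on the job.
\end{enumerate}
The type is determined as follows.
\begin{enumerate}
\item[(i)] If $h=\max$, the type is I when $K$ is a box, and otherwise $A(\eps)=1/\eps$. This holds for arbitrary monotone $g$ and $f$.
\item[(ii)] If $(h,g,f)$ is $(\avg,\avg,\avg)$ or $(\avg,\max,\max)$, the type is I.
\item[(iii)] If $(h,g,f)=(\avg,\max,\avg)$, the type is I when $n\le2$, or all tasks are singletons, or all tasks equal $[n]$. Otherwise it is III.
\item[(iv)] If $(h,g,f)=(\avg,\avg,\max)$ and the graph is not composable, then $A(\eps)=1/\eps$. If it is composable, the type is I when the core diagram is a forest, and II otherwise.
\end{enumerate}
\end{theorem}

\noindent
In all these lower bounds, the workers differ in one decision-level subskill and the tool improves one action-level subskill.
In the cases of (i) and (iv) with $A(\eps)=1/\eps$, the construction gives
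\[
P_1=P_2=P_1'=\eps,\qquad P_2'=1.
\]
The two workers have the same success rate before the tool arrives, and $\mathrm{PC}=-(1-\eps)$.

\paragraph{Illustrative example.}
Let $(h,g,f)=(\avg,\avg,\max)$, so that every task must be passed on average.
The job with tasks $\{1,2\}$ and $\{1,3\}$ has $A(\eps)=1/\eps$.
Adding the tasks $\{1\}$ and $\{1,2,3\}$ makes it equalizing.
Adding also a fourth skill and the task $\{1,2,3,4\}$ creates a cycle in the core diagram and gives type~II.

Type~II does not require rare successes.
In every such job, uniform and noise-free errors can give $(P_1,P_2)=(0.62,0.92)$ and $(P_1',P_2')=(0.64,0.98)$; see Appendix~\ref{sec:ptri}.
Also, success probabilities multiply over $k$ disjoint copies of the last job, so there $A(\eps)\ge(\ln(1/\eps)/(6k))^k$ with $N=8k$.
The power of the logarithm in Theorem~\ref{thm:exp} must therefore be linear in $N$.

\subsection{Application: Inequality in a workforce}

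A \emph{workforce} is a random worker $W$ with finitely many possible values, each with $P(W)>0$.
We assume that these workers and the tool are pairwise comparable and have log-concave distribution functions.
The workforce is \emph{associated} if any two $\succeq$-nondecreasing functions of $W$ have nonnegative covariance.
This holds when abilities are independent across subskills (Harris's inequality) and when workers are totally ordered (Chebyshev's inequality).

\begin{corollary}[\bf Inequality does not rise]\label{cor:pop}
In an equalizing job with an associated workforce, giving everyone the tool increases neither $\mathrm{Var}(\ln P)$ nor the mean log deviation $\ln\E P-\E\ln P$.
If the workers are totally ordered, the Lorenz curve of $P$ weakly rises, so the Gini coefficient does not increase.
\end{corollary}

\section{The Computer Programmers example}

The Computer Programmers job derived from O*NET in \cite{CHV} has $17$ tasks, each with four or five skills.
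There $h$ is a sum, which is an average after rescaling $\tau$, and skills in no task can be dropped.
That paper considers weighted averages for both $g$ and $f$, and maxima for both.
By Theorem~\ref{thm:tri}(ii), both versions are equalizing.
So relative gaps cannot widen for any admissible triple, including workers who differ in decision-level ability.

Now keep the graph and the skill weights, but require every task to pass on average.
Tasks $T_1=\{6,8,9,16,18\}$ and $T_2=\{5,7,11,16,18\}$ meet in two skills, which is too few to contain a task.
The graph is not composable, so $A(\eps)=1/\eps$.
The rule for judging the work alone moves this occupation from guaranteed compression to the largest possible worst-case amplification.

\section{Conclusions, limitations, and future work}

Under Assumption~\ref{as:main}, complementarity between repairs determines the exponent of worst-case amplification.
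For average--max jobs, tree structure is necessary and sufficient for amplification never to occur.

The lower bounds are worst-case statements.
They choose a distribution separately for each subskill, so they need not be attained within the two-parameter profiles of \cite{CHV}.
The upper bounds need independence and comparability.
Comparability can fail when the tool and the workers have different noise levels, as in the fitted profiles of \cite{CHV}.
The factor in Theorem~\ref{thm:exp} is informative only when $\ln(1/\eps)$ is large relative to $N$.
We leave open dependent noise, and a structural description of all equalizing jobs beyond the average--max class.

\appendix

\section{Properties of error distributions}

Setting $t=1$ in \eqref{eq:order} gives $F\ge G$.
Hence $P$ is nondecreasing under $\succeq$.
Writing \eqref{eq:order} as $F(s)/F(t)\ge G(s)/G(t)$ whenever $G(s)>0$ shows that $\succeq$ is transitive.
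For an admissible triple, we repeatedly use the following observation:
\begin{equation}\label{eq:reduce}
V=W_2\ \text{ and }\ W=W_1\sqcup\AI\quad\text{satisfy}\quad V\sqcup W=W_2\sqcup\AI\ \text{ and }\ V\sqcap W\succeq W_1 .
\end{equation}
We also use Pr\'ekopa's theorem \cite{Pre}: integrating a log-concave function over some of its variables gives a log-concave function of the others.

\begin{proposition}[\bf The noise models of \cite{CHV}]
For a fixed noise level $\sigma$, the truncated normal error distributions have log-concave distribution functions and are totally ordered by $\succeq$.
The same holds for the scaled uniform error distributions.
\end{proposition}

\begin{proof}
The densities are log-concave, so the distribution functions are log-concave by Pr\'ekopa's theorem.
If two densities satisfy $\phi(x)\psi(x')\ge\phi(x')\psi(x)$ for $x\le x'$, integrating over $[0,s]\times(s,t]$ gives \eqref{eq:order}.
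For truncated normals this condition holds because the density ratio is exponential.
The scaled uniform law with mean $\mu$ has endpoints $\mu\pm\sigma\min\{\mu,1-\mu\}$.
Both are nondecreasing in $\mu$ because $\sigma\le1$, so the condition holds again.
The degenerate cases ($\sigma=0$, or a uniform law with $\mu\in\{0,1\}$) are point masses, for which the claims are immediate.
\end{proof}

\begin{lemma}\label{lem:prekopa}
Let $\zeta\in[0,1]^k$ have independent coordinates with log-concave distribution functions $F_e$.
Let $S\subseteq\R\times[0,1]^k$ be convex, and down-closed in its second argument.
Then $s\mapsto\Pr[(s,\zeta)\in S]$ is log-concave.
\end{lemma}

\begin{proof}
The function $q_e(r)=\min\{t\in[0,1]:-\ln F_e(t)\le r\}$ is convex on $r\ge0$.
It sends a standard exponential variable to a variable with law $F_e$.
The set $\{(s,r):(s,q(r))\in S\}$ is convex, because $S$ is convex and down-closed.
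Integrate its indicator against $\exp(-\sum_er_e)$ and apply Pr\'ekopa's theorem.
\end{proof}

We extend $\succeq$ to random variables $X,\tilde X$ in $(-\infty,\infty]$ with laws $\nu,\tilde\nu$.
It means that $\nu(D)\tilde\nu(D')\ge\nu(D')\tilde\nu(D)$ for all initial segments $D\subseteq D'$.
By taking limits, it suffices to check closed segments.
Nondecreasing maps preserve this order.

\begin{lemma}[\bf Composition; cf.\ \cite{JKP}]\label{lem:comp}
Let $X\succeq\tilde X$.
Let $0\le\alpha\le\beta\le1$ be functions with $\beta$ nonincreasing and $\alpha(x)\beta(x')\ge\alpha(x')\beta(x)$ for $x\le x'$.
Then $\E\alpha(X)\,\E\beta(\tilde X)\ge\E\alpha(\tilde X)\,\E\beta(X)$.
\end{lemma}

\begin{proof}
The ratio $\alpha/\beta$, set to $0$ where $\beta=0$, is nonincreasing.
It is therefore a mixture of indicators of initial segments.
By linearity we may take $\alpha=\beta\one_D$ for an initial segment $D$.
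The claim becomes
\[
\int_D\beta\,d\nu\int_{D^c}\beta\,d\tilde\nu\ \ge\ \int_D\beta\,d\tilde\nu\int_{D^c}\beta\,d\nu .
\]
This is trivial if $\tilde\nu(D)=0$.
Otherwise put $\lambda=\nu(D)/\tilde\nu(D)$.
Every initial segment $B$ satisfies $\nu(B\cap D)\ge\lambda\tilde\nu(B\cap D)$ and $\nu(B\setminus D)\le\lambda\tilde\nu(B\setminus D)$.
Integrating over the superlevel sets $B$ of $\beta$ gives $\int_D\beta\,d\nu\ge\lambda\int_D\beta\,d\tilde\nu$ and $\int_{D^c}\beta\,d\nu\le\lambda\int_{D^c}\beta\,d\tilde\nu$.
These imply the claim.
\end{proof}

\section{Proofs of results in Section \ref{sec:results}}\label{sec:proofs}

Given comparable workers $V,W$, we write $F_e$ and $G_e$ for the distribution functions of $V\sqcup W$ and $V\sqcap W$, respectively.

\subsection{Proof of Theorem \ref{thm:exp}: Exact exponent of amplification}

We compare $P$ with the probability of the best box inside $K$,
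\[
M(W)=\max_{z\in K}\prod_eW_e(z_e).
\]
The maximum exists because distribution functions are upper semicontinuous.
Like $P$, the function $M$ is nondecreasing under $\succeq$.

\begin{lemma}\label{lem:box}
If $P(W)>0$, then $0<M\le P\le M(1+\ln(1/M))^{N}$.
If $P(W)\ge\eps$, then $P\le\Lambda M$, where $\Lambda=(2N+2\ln(1/\eps))^N$.
\end{lemma}

\begin{proof}
Since $K$ is down-closed, $M\le P$.
Generate $\zeta_e$ as the $\xi_e$-quantile of $W_e$, with the $\xi_e$ independent and uniform on $[0,1]$.
Then $\xi_e\le W_e(\zeta_e)$, so success implies $\prod_e\xi_e\le M$.
In particular $M>0$.
Put $L=\ln(1/M)$.
The variable $\Gamma=-\sum_e\ln\xi_e$ has the Gamma$(N,1)$ law, so
\[
P\le\Pr[\Gamma\ge L]=M\sum_{k<N}\frac{L^k}{k!}\le M(1+L)^N .
\]
Markov's inequality also gives $P\le e^{-L/2}\E e^{\Gamma/2}=2^Ne^{-L/2}$.
If $P\ge\eps$, then $1+L\le1+2N\ln2+2\ln(1/\eps)\le2N+2\ln(1/\eps)$, since $N\ge2$.
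\end{proof}

\begin{lemma}\label{lem:M}
Comparable workers with log-concave distribution functions satisfy
$M(V\sqcup W)M(V\sqcap W)^{1+\rho}\le M(V)M(W)$.
\end{lemma}

\begin{proof}
Assume $M(V\sqcap W)>0$.
Let $z$ and $z'$ attain $M(V\sqcup W)$ and $M(V\sqcap W)$, and put $l=z\wedge z'$ and $u=z\vee z'$.
Then $F_e(l_e)>0$ and $G_e(u_e)>0$.
Define the slopes
\[
a_e=\frac{\ln F_e(u_e)-\ln F_e(l_e)}{u_e-l_e},\qquad b_e=\frac{\ln G_e(u_e)-\ln G_e(l_e)}{u_e-l_e},
\]
with $a_e=b_e=0$ if $l_e=u_e$.
By \eqref{eq:order}, $0\le a_e\le b_e$.
The value $b_e=\infty$ occurs only if $z_e'=u_e$, and we use the convention $\infty\cdot0=0$.
Log-concavity gives
\begin{equation}\label{eq:chord}
-\ln F_e(t)\le-\ln F_e(u_e)+a_e(u_e-t)\qquad\text{for }t\in[l_e,u_e],
\end{equation}
with equality at both endpoints.
The same holds for $G_e$ and $b_e$.

Let $p_e$ and $q_e$ be the slopes belonging to $V_e$ and $W_e$, so that $p\wedge q=a$ and $p\vee q=b$.
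There are $y,y'\in K$ between $l$ and $u$ with
\begin{equation}\label{eq:yy}
p\cdot(u-y)+q\cdot(u-y')\le a\cdot(u-z)+(1+\rho)\,b\cdot(u-z').
\end{equation}
For finite slopes this follows from \eqref{eq:rho}.
Otherwise, replace the infinite slopes by a large number $B$.
The right side does not depend on $B$, so any limit point of $(y,y')$ as $B\to\infty$ satisfies \eqref{eq:yy}.

Add $-\sum_e\ln(F_e(u_e)G_e(u_e))$ to both sides of \eqref{eq:yy} and use \eqref{eq:chord}:
\[
-\ln M(V)-\ln M(W)\le-\ln M(V\sqcup W)-\ln M(V\sqcap W)+\rho\,b\cdot(u-z').
\]
Finally, $b\cdot(u-z')\le-\ln M(V\sqcap W)$ because $G_e(u_e)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
\emph{Upper bound.}
Let $P_1\ge\eps$, so that also $P_2'\ge\eps$.
By \eqref{eq:reduce} and Lemmas~\ref{lem:box} and~\ref{lem:M},
\[
(P_2'/\Lambda)(P_1/\Lambda)^{1+\rho}\le M(W_2\sqcup\AI)\,M(W_1)^{1+\rho}\le P_2P_1'.
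\]
Hence $\Amp\le\Lambda^{2+\rho}P_1^{-\rho}\le\Lambda^3\eps^{-\rho}$.

\emph{Lower bound.}
If $\rho=0$, use $A\ge1$.
Otherwise take any $l,u,p,q$ with
\[
\delta=R(p)+R(q)-R(p\wedge q)-R(p\vee q)>0.
\]
Then $c=R(p\vee q)\ge\delta$, and $\rho$ is the supremum of $\delta/c$ over these choices.
For $r\in\R^N_{\ge0}$, let $W[r]$ have distribution functions equal to $0$ below $l_e$, to $\exp(-r_e(u_e-t))$ on $[l_e,u_e]$, and to $1$ above $u_e$.
They are log-concave, and a smaller $r_e$ gives an abler distribution.
Since $K$ is down-closed, $M(W[r])=e^{-R(r)}$.

Put $\theta=\ln(1/\eps)/c$, and take $W_1=W[\theta(p\vee q)]$, $W_2=W[\theta p]$, and $\AI=W[\theta q]$.
The merged workers are $W[\theta q]$ and $W[\theta(p\wedge q)]$.
All four values of $M$ are at least $\eps$, so Lemma~\ref{lem:box} gives $P_1\ge\eps$ and
\begin{equation}\label{eq:lower}
\Amp\ge\frac{\eps^{-\delta/c}}{(1+\ln(1/\eps))^{2N}},\qquad P_2'\ge e^{-\theta R(p\wedge q)} .
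\end{equation}
Let $\eps\to0$, and then take the supremum of $\delta/c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exch}: Compression and exchange}

\paragraph{(b) implies (a).}
Let $z$ and $z'$ attain $R(p\wedge q)$ and $R(p\vee q)$.
Apply the exchange property with $S=\{e\in J:p_e\le q_e\}$.
For every $e$,
\[
p_ey_e+q_ey_e'\ge\min\{p_e,q_e\}z_e+\max\{p_e,q_e\}z_e'.
\]
On $J$ this is an equality.
Off $J$ it follows from $y_e,y_e'\ge z_e'$ and $y_e+y_e'=z_e+z_e'$.
Summing over $e$ and subtracting from $(p+q)\cdot u$ gives \eqref{eq:rho} with $\rho=0$.

\paragraph{(b) implies (c).}
By \eqref{eq:reduce}, it suffices to show that $P(V\sqcup W)=1$ implies $P(V\sqcap W)\le P(V)P(W)$.
Let $z_e=\min\{t:F_e(t)=1\}$.
The point $z$ lies in the support of $V\sqcup W$ and $K$ is closed, so $z\in K$.
Define
\[
\Gamma_e(t)=\begin{cases}\{(z_e,t)\}&\text{if }t>z_e,\\ \{(s,s')\in[t,z_e]^2:s+s'=t+z_e\}&\text{if }t\le z_e.\end{cases}
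\]
This correspondence has a closed graph.
We claim that $F_e(s)G_e(s')\ge G_e(t)$ for $(s,s')\in\Gamma_e(t)$.
This is clear if $t>z_e$ or $G_e(t)=0$.
Otherwise \eqref{eq:order} gives $F_e(s)\ge G_e(s)/G_e(z_e)$, and log-concavity gives $G_e(s)G_e(s')\ge G_e(t)G_e(z_e)$.

Draw independent error vectors $\xi\sim V$, $\xi'\sim W$, and $z'\sim V\sqcap W$.
On subskills where $V_e\succeq W_e$ fails, reverse the two coordinates of $\Gamma_e$.
For every compact down-closed $D\subseteq[0,1]^2$,
\begin{equation}\label{eq:split}
\Pr[\Gamma_e(z_e')\cap D\neq\emptyset]\le\Pr[(\xi_e,\xi_e')\in D].
\end{equation}
Indeed, let $t$ be the largest value for which $\Gamma_e(t)$ meets $D$, if there is one.
The left side is at most $G_e(t)$, and by the claim the right side is at least $G_e(t)$.

For a set $H$ of subskills, let $\mathcal E_H$ be the event that some $y,y'\in K$ satisfy
\[
(y_e,y_e')=(\xi_e,\xi_e')\ \text{ for }e\in H,\qquad (y_e,y_e')\in\Gamma_e(z_e')\ \text{ for }e\notin H.
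\]
Fix $e\notin H$ and condition on the variables of all other subskills.
The pairs $(y_e,y_e')$ that extend to $y,y'\in K$ satisfying the other constraints form a compact down-closed set.
So \eqref{eq:split} gives $\Pr[\mathcal E_H]\le\Pr[\mathcal E_{H\cup\{e\}}]$.

If $z'\in K$, then $\mathcal E_\emptyset$ occurs, by the exchange property with $S=\{e\in J:V_e\succeq W_e\}$.
When $H$ contains all subskills, $\Pr[\mathcal E_H]=P(V)P(W)$.
This proves the inequality.

\paragraph{If (b) fails, then (a) and (c) fail.}
Suppose exchange fails for $z,z',S$.
Put $S'=J\setminus S$, $l=z\wedge z'$, and $u=z\vee z'$.
Let $Y$ consist of the points of $K$ between $l$ and $u$ that equal $u$ on $S'$, and define $Y'$ likewise with $S$.
Both sets are compact and convex, and both contain $z'$.

No $y\in Y$ and $y'\in Y'$ satisfy $y+y'\ge z+z'$ outside $J$.
Otherwise, lowering their coordinates would give an exchange.
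By separation there is $r\ge0$, supported outside $J$, with $\max_Yr\cdot y+\max_{Y'}r\cdot y'<r\cdot(z+z')$.
Since $u=z$ outside $J$, this says
\[
\min_Yr\cdot(u-y)+\min_{Y'}r\cdot(u-y')>r\cdot(u-z').
\]
Take $p=r+B\one_{S'}$ and $q=r+B\one_S$.
By compactness, $R(p)$ and $R(q)$ tend to the two minima as $B\to\infty$.
The points $z$ and $z'$ show that $R(p\wedge q)=0$ and $R(p\vee q)\le r\cdot(u-z')$.
For large $B$ we therefore have $\delta>0$ in the lower bound above.
Thus $\rho>0$, and \eqref{eq:lower} gives triples with $P_2'=1$ and $\Amp>1$. \qed

\subsection{Proof of Theorem \ref{thm:tree}: Tree jobs are equalizing}

Let $H:\R\to[0,1]$ be log-concave and nonincreasing, and set $H(\infty)=0$.
Then $H(x+y')H(x'+y)\ge H(x'+y')H(x+y)$ whenever $x\le x'$ and $y\le y'$.
Let $X\succeq\tilde X$.
Lemma~\ref{lem:comp}, with $\alpha=H(\cdot+y')$ and $\beta=H(\cdot+y)$, gives
\begin{equation}\label{eq:one}
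\E H(X+y')\,\E H(\tilde X+y)\ge\E H(\tilde X+y')\,\E H(X+y)\qquad\text{for }y\le y'.
\end{equation}
This has two consequences.

First, adding an independent $Z$ with log-concave distribution function preserves $\succeq$.
For finite thresholds, take $H(x)=\Pr[Z\le-x]$ in \eqref{eq:one}.
The threshold $\infty$ follows from stochastic dominance.

Second, let $Y\succeq\tilde Y$ be independent of $X,\tilde X$.
By \eqref{eq:one}, Lemma~\ref{lem:comp} applies to $\alpha(y)=\E H(\tilde X+y)$ and $\beta(y)=\E H(X+y)$.
It gives
\begin{equation}\label{eq:two}
\E H(X+Y)\,\E H(\tilde X+\tilde Y)\le\E H(\tilde X+Y)\,\E H(X+\tilde Y).
\end{equation}

For a set $S$ of subskills, let $Q(S)$ be the success probability with distributions $F_e$ on $S$ and $G_e$ elsewhere.
We may assume $Q(\emptyset)>0$, so all values of $Q$ are positive.
Fix distinct $e,e'\notin S$, and let $x$ be the lowest node whose subtree contains both.
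Let $X$ and $Y$ be the summands of $L_x$ that contain $\zeta_e$ and $\zeta_{e'}$, when these errors have laws $F_e$ and $F_{e'}$.
Define $\tilde X$ and $\tilde Y$ likewise with $G_e$ and $G_{e'}$.

The summand $X$ arises from $\zeta_e$ by applying nondecreasing maps and adding independent terms.
Each added term is a convex nondecreasing function of other errors, so its distribution function is log-concave by Lemma~\ref{lem:prekopa}.
Thus $X\succeq\tilde X$, and similarly $Y\succeq\tilde Y$.

Let $H(s)$ be the success probability when the sum of these two summands is replaced by the number $s$.
The root load is then convex and nondecreasing in $s$ and the remaining errors.
So $H$ is nonincreasing, and it is log-concave by Lemma~\ref{lem:prekopa}.
The two summands and the remaining errors are independent, so \eqref{eq:two} reads
\[
Q(S\cup\{e,e'\})\,Q(S)\le Q(S\cup\{e\})\,Q(S\cup\{e'\}).
\]
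Hence $\ln Q$ is submodular.
The workers $V$ and $W$ correspond to complementary sets, which gives the stated inequality.
By \eqref{eq:reduce}, $P_2'P_1\le P_2P_1'$. \qed

\subsection{Proof of Theorem \ref{thm:tri}: Trichotomy for average--max jobs}\label{sec:ptri}

The three types exclude one another, so it suffices to prove (i)--(iv).
In each construction, $W_2$ is $W_1$ with one deterministic decision-level error lowered, and $\AI$ is $W_1$ with one deterministic action-level error lowered.
All distribution functions are log-concave, so the triples are admissible.

\paragraph{Part (i).}
A box is a tree job.
Otherwise, let $K_0\subseteq[0,1]^n$ be the set of successful vectors of skill errors.
It is compact and down-closed but not a box, so there are $x,x'\in K_0$ with $x\vee x'\notin K_0$.
Starting from $x\wedge x'$, choose a minimal set of coordinates whose increase to $x\vee x'$ leaves $K_0$.
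It has at least two elements $j,k$.
Increase its other elements to obtain $y\in K_0$.
Raising $y_j$ to $\bar y_j=(x\vee x')_j$ or $y_k$ to $\bar y_k=(x\vee x')_k$ stays in $K_0$, but raising both does not.

Fix both subskill errors of every other skill $i$ at $y_i$.
When skill $j$ has error $\bar y_j$, the largest tolerable error of skill $k$ is some $c\in[y_k,\bar y_k)$.
Give one subskill of $k$ error $0$, and give the other the distribution function $\eps^{(\bar y_k-t)/(\bar y_k-c)}$ on $[0,\bar y_k]$.
On skill $j$, give $W_1,W_2,\AI$ the errors $(\bar y_j,\bar y_j)$, $(y_j,\bar y_j)$, and $(\bar y_j,y_j)$.
Since $h=\max$, we get $P_1=P_2=P_1'=\eps$ and $P_2'=1$.

\paragraph{Part (ii).}
In the first case $K$ is defined by one linear inequality.
In the second it is defined by one inequality per skill.
Both are tree jobs.

\paragraph{Coordinates for parts (iii) and (iv).}
Put $x_{j\ell}=\lambda w_j(\zeta_{j\ell}-\tau)$ and $x_j=x_{j1}+x_{j2}$, where $\lambda>0$, and where $w_j=1$ in (iii).
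The job succeeds exactly when $a\cdot x\le0$ for all $a$ in a polyhedral cone $C\subseteq\R^n_{\ge0}$.
In (iv), $C$ is generated by the task indicators $\one_{T_i}$.
In (iii), $C$ is the cone over the Minkowski sum $Q=\sum_iv_i\,\mathrm{conv}\{\one_{\{j\}}:j\in T_i\}$.
Since $0<\tau<1$, any bounded distributions for the $x_{j\ell}$ can be realized by taking $\lambda$ large.
This change of coordinates preserves log-concavity and $\succeq$.

\begin{lemma}\label{lem:kink}
Suppose $a,b$ generate a two-dimensional face of $C$, and there are skills $i,j,k$ with $a_i>b_i$, $a_j<b_j$, and $a_k=b_k>0$.
Then $A(\eps)\ge\eps^{-c}$ for some $c>0$ and all $\eps$.
If $b_i=a_j=0$, then $A(\eps)=1/\eps$.
\end{lemma}

\begin{proof}
Scale so that $a_k=b_k=1$.
Choose $x^0$ orthogonal to the face and with negative inner product with every generator of $C$ outside it.
For small $d$, the point $x^0+d$ succeeds exactly when $\max\{a\cdot d,b\cdot d\}\le0$.

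For small $\eta>0$, put $\alpha=\eta/(a_i-b_i)$ and $\beta=\eta/(b_j-a_j)$.
Let $d_i\in\{0,\alpha\}$ and $d_j\in\{0,\beta\}$, let $d_k$ be random, and let the other coordinates of $d$ vanish.
Success means $d_k\le-\kappa(d_i,d_j)$, where
\[
\kappa(0,0)=0,\quad\kappa(\alpha,0)=a_i\alpha,\quad\kappa(0,\beta)=b_j\beta,\quad\kappa(\alpha,\beta)=\kappa^*:=a_i\alpha+b_j\beta-\eta .
\]
Since $a_i\alpha,b_j\beta\ge\eta$, all four values lie in $[0,\kappa^*]$.
Give $d_k$ the distribution function $\eps^{-t/\kappa^*}$ on $[-\kappa^*,0]$.
The success probability is then $\eps^{\kappa/\kappa^*}$.

Let the decision-level subskill of $i$ carry $d_i$, and let the action-level subskill of $j$ carry $d_j$.
Give $W_1,W_2,\AI$ the values $(\alpha,\beta)$, $(0,\beta)$, and $(\alpha,0)$.
Then $P_1=\eps$, $P_2'=1$, and $\Amp=\eps^{-\eta/\kappa^*}$.
If $b_i=a_j=0$, then $\kappa^*=\eta$.
\end{proof}

\paragraph{Part (iii).}
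The polytope $Q$ lies in the standard simplex, so its edges generate the two-dimensional faces of $C$.
Each edge is parallel to an edge of a summand, and hence to some $\one_{\{i\}}-\one_{\{j\}}$.
If a third coordinate is positive on some edge, Lemma~\ref{lem:kink} gives type~III.
Otherwise every edge of $Q$ lies in an edge of the simplex.
Since every skill lies in a task, every coordinate is positive somewhere on $Q$.
There are three cases.
\begin{itemize}
\item If $\dim Q=0$, all tasks are singletons.
\item If $\dim Q=1$, then $n=2$.
\item If $\dim Q\ge2$, every vertex of $Q$ lies on two different edges of the simplex and is a unit vector. Then $Q$ contains all unit vectors, which forces every task to equal $[n]$.
\end{itemize}
It remains to see that these exceptions are tree jobs.
If all tasks are singletons or all equal $[n]$, then $K$ has one of the two forms in part (ii).
This covers $n=1$.
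If $n=2$, the set $K_0$ of successful skill errors is convex and down-closed.
It equals $\{y:y_1+\varphi(y_2)\le0\}$, where
$\varphi(s)=-\max\{y_1:(y_1,\max\{s,0\})\in K_0\}$, and $\varphi(s)=\infty$ if no such $y_1$ exists.
This function is convex and nondecreasing.

\paragraph{Part (iv): graphs that are not composable.}
Two tasks \emph{cross} if they intersect and neither contains the other.
The next lemma and Lemma~\ref{lem:kink} give $A(\eps)=1/\eps$.

\begin{lemma}
If no two-dimensional face of $C$ is generated by the indicators of two crossing tasks, then the graph is composable.
\end{lemma}

\begin{proof}
Add a dummy coordinate $p_0=0$.
A subspace $L\subseteq\R^n$ partitions $\{0,\dots,n\}$ into \emph{classes} of coordinates that agree on $L$.
There are at least $\dim L+1$ classes.
Call $L$ \emph{flat} if equality holds.
Equivalently, $L$ contains every vector with $p_0=0$ that is constant on its classes.

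We show by induction on $d$ that every $d$-dimensional face of $C$ has a flat span.
For $d\le2$ this holds because extreme rays are generated by task indicators, and two nested or disjoint tasks span a flat subspace.

Let $d\ge3$.
Choose two facets of the face that meet in dimension $d-2$, and let their spans be $L_1,L_2$.
The span of their intersection has $d-1$ classes, and each of $L_1,L_2$ splits one of these classes in two.
The classes of $L=L_1+L_2$ form the common refinement.
So $L$ is flat unless both split the same class and produce four parts $B_{00},B_{01},B_{10},B_{11}$.
Here the first index records the split by $L_1$ and the second the split by $L_2$.
In that case the common values of $p$ on these parts satisfy
\[
p(B_{00})+p(B_{11})=p(B_{01})+p(B_{10})
\]
on $L_1$ and on $L_2$, and hence on $L$.

Let $L'\subseteq L$ be flat.
Apply this identity to the indicator of each class of $L'$ that avoids $0$.
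Each such class contains as many of $B_{00},B_{11}$ as of $B_{01},B_{10}$, and therefore so does the class of $0$.
Thus $L'$ either joins $B_{00}$ with $B_{01}$ and $B_{10}$ with $B_{11}$, or joins $B_{00}$ with $B_{10}$ and $B_{01}$ with $B_{11}$.
So $L'\subseteq L_1$ or $L'\subseteq L_2$.
The face then has only two facets, whereas a pointed cone of dimension $d$ has at least $d$.
This completes the induction.

The spans of $C$ and of its facets are flat.
So $C$ is defined by inequalities of the form $p_i\ge p_j$ with $i,j\in\{0,\dots,n\}$.
It is therefore closed under $\vee$, under $\wedge$, and under $p\mapsto\one_{\{j:p_j\ge1\}}$.
In particular, it contains the indicators of the union and the intersection of any two tasks.

Finally, let $\one_Z\in C$ with $Z\ne\emptyset$.
Write $\one_Z=\sum_T\lambda_T\one_T$ with $\lambda_T\ge0$, and pick $T$ with $\lambda_T>0$.
Then $T\subseteq Z$.
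Applying the last operation to $\one_Z-\lambda_T\one_T\in C$ gives $\one_{Z\setminus T}\in C$.
By induction, $Z$ is a disjoint union of tasks.
\end{proof}

\paragraph{Part (iv): composable graphs have $\rho=0$.}
From now on the graph is composable.
Call $Z\subseteq[n]$ \emph{saturated} if $U_j\subseteq Z$ for all $j\in Z$.
Tasks and cores are saturated.

Conversely, every saturated set is a disjoint union of tasks.
Indeed, disjoint unions of tasks are closed under intersection, so $U_j$ is such a union.
The task in this union that contains $j$ contains $U_j$, so $U_j$ is itself a task.
Next, take cores in an order in which each meets the union of the earlier ones.
Inductively, the earlier union is a task, so adding the next core gives a disjoint union of tasks.
Each core $U_j$ lies within the part containing $j$, so the overlaps force a single part.
A saturated set is the union of its cores, and we apply this argument to each connected group of them.

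A nonnegative vector is a nonnegative combination of the indicators of its superlevel sets.
Therefore
\[
C=\{p\ge0:p_k\ge p_j\text{ whenever }k\in U_j\},
\]
and the job succeeds exactly when $x(Z):=\sum_{j\in Z}x_j\le0$ for all saturated $Z$.

Let $\widehat C$ consist of the vectors $\pi$ with $\pi_{j1}=\pi_{j2}=w_ja_j$ for some $a\in C$.
It is closed under $\vee$ and $\wedge$.
Linear programming duality gives
\[
R(p)=\max_{\pi\in\widehat C}\Big[\pi\cdot(u-\tau\one)-\sum_e(u_e-l_e)\max\{\pi_e-p_e,0\}\Big].
\]
The bracket is supermodular in $(p,\pi)$.
As in \cite{Top}, take maximizers $\pi,\pi'$ for $p,q$, and use $\pi\wedge\pi'$ and $\pi\vee\pi'$ for $p\wedge q$ and $p\vee q$.
This shows that $R$ is supermodular, so $\rho=0$.
Theorem~\ref{thm:exp} now gives the upper bound in type~II.

\paragraph{Part (iv): a forest gives a tree job.}
Give each node $I$ of the core diagram the weight $\omega(I)=\sum_{j:U_j=I}x_j$.
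Call a set of nodes an \emph{ideal} if it contains the smaller end of every edge whose larger end it contains.
For an ideal $\mathcal J$, the set $\{j:U_j\in\mathcal J\}$ is saturated.
Every saturated $Z$ arises in this way from the ideal of nodes contained in $Z$.
So success means that every ideal has weight at most $0$.

Root each component of the forest.
Let $m_1(I)$ and $m_0(I)$ be the largest weights of ideals of the subtree at $I$ that contain and omit $I$, respectively.
Then $m_0\ge0$.
With sums over the children $J$ of $I$,
\begin{align*}
m_1(I)&=\omega(I)+\sum_{J\subset I}m_1(J)+\sum_{J\supset I}\max\{m_0(J),m_1(J)\},\\
m_0(I)&=\sum_{J\subset I}\max\{m_0(J),m_1(J)\}+\sum_{J\supset I}m_0(J).
\end{align*}
Put $L_I=m_1(I)$ if $m_0(I)=0$, and $L_I=\infty$ otherwise.
The recursion becomes
\[
L_I=\omega(I)+\sum_{J\subset I}\psi(L_J)+\sum_{J\supset I}\max\{L_J,0\},
\]
where $\psi(s)=s$ for $s\le0$ and $\psi(s)=\infty$ otherwise.
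The job succeeds exactly when every root has load at most $0$.
Join the roots to a new root through the function that is $0$ on $(-\infty,0]$ and $\infty$ elsewhere.
All these functions are convex and nondecreasing, so the job is a tree job.

\paragraph{Part (iv): a cycle gives amplification.}

\begin{lemma}[\bf cf.\ \cite{Fagin}]\label{lem:cycle}
If the core diagram has a cycle, then for some $r\ge3$ there are distinct skills $a_1,\dots,a_r$ and distinct skills $b_1,\dots,b_r$ with the following properties.
For $i<r$, we have $b_i\in U_{a_k}$ exactly when $k\in\{i,i+1\}$.
Also, $b_r\in U_{a_1}\cap U_{a_r}$.
\end{lemma}

\begin{proof}
Call two distinct intersecting cores $U,U'$ \emph{linked} if they are joined by a chain of cores in which consecutive members share a skill outside $U\cap U'$.
It suffices to find a linked pair.
Indeed, take a shortest chain $U_{a_1},\dots,U_{a_r}$ with shared skills $b_1,\dots,b_{r-1}$, and take any $b_r\in U\cap U'$.
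Then $r\ge3$, and minimality prevents $b_i$ from lying in another member of the chain when $i<r$.

Let $I$ be an inclusion-minimal node of the cycle, with neighbors $J,J'$ on the cycle.
Both contain $I$ with no node in between, so $J\cap J'=I$.
Nodes are intersections of cores, so there are cores $U\supseteq J$ and $U'\supseteq J'$ with $J'\not\subseteq U$ and $J\not\subseteq U'$.

Suppose $U\cap U'=I$.
The rest of the cycle is a path from $J$ to $J'$ whose nodes are not contained in $I$.
Choose a core containing each of these nodes, with $U$ and $U'$ at the ends.
Consecutive nodes are nested, so this chain links $U$ and $U'$.

Otherwise there is $k\in(U\cap U')\setminus I$.
By symmetry assume $k\notin J$, and choose a core $U''\supseteq J$ with $k\notin U''$.
The chain $U'',U,U'$ links $U''$ and $U'$, through a skill of $J\setminus U'$ and then through $k$.
\end{proof}

Let $t,\delta\in[0,1]$, and let $X,Y\ge0$ be independent.
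Set the action-level coordinates of $a_1,a_2,a_r$ to $X,\delta,Y$, and those of the other $a_i$ to $1$.
Set the decision-level coordinates of $b_1,\dots,b_{r-1}$ to $-1$, and that of $b_r$ to $-t$.
All remaining coordinates are $0$.
A skill may occur in both lists, since the two roles use different subskills.
We claim that the job succeeds exactly when
\begin{equation}\label{eq:pent}
X\le1+t,\qquad Y\le1+t,\qquad X+Y\le2+t-\delta .
\end{equation}
The saturated sets $U_{a_1}$, $U_{a_r}$, and $[n]$ show that these inequalities are necessary.

Conversely, assume \eqref{eq:pent}.
Let $Z$ be saturated, and put $S=\{i:a_i\in Z\}$.
If $S=[r]$, then $Z$ contains every $b_i$, and the third inequality gives $x(Z)\le0$.
Otherwise pick $s\in[r]\setminus S$.
Match $i\in S$ with $b_i$ if $i<s$, and with $b_{i-1}$ if $i>s$.
These are distinct skills of $Z$, each with decision-level coordinate $-1$.
Also, $b_r\in Z$ if $S$ contains $1$ or $r$.
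Hence
\[
x(Z)\le(X-1)\one[1\in S]+(Y-1)\one[r\in S]-t\,\one[S\cap\{1,r\}\ne\emptyset]\le0 .
\]

Now let $\theta=\frac13\ln(1/\eps)$.
Take $X=\max\{0,2-\xi_1/\theta\}$ and $Y=\max\{0,2-\xi_2/\theta\}$, where $\xi_1,\xi_2$ are independent standard exponential variables.
Their distribution function, $e^{-\theta(2-x)}$ on $[0,2]$, is log-concave.
The truncation at $0$ does not affect \eqref{eq:pent}, because the first two inequalities imply the third when either variable is at most $0$.
By memorylessness, the success probability is
\[
e^{-2\theta(1-t)}\Pr[\xi_1+\xi_2\ge\theta(t+\delta)]=\big(1+\theta(t+\delta)\big)e^{-\theta(2-t+\delta)} .
\]
Give $W_1,W_2,\AI$ the parameters $(t,\delta)=(0,1),(1,1),(0,0)$.
Then
\[
P_1=(1+\theta)e^{-3\theta}\ge\eps,\quad P_2=(1+2\theta)e^{-2\theta},\quad P_1'=e^{-2\theta},\quad P_2'=(1+\theta)e^{-\theta}.
\]
Therefore $\Amp=(1+\theta)^2/(1+2\theta)>\max\{1,\theta/2\}$.
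This is the lower bound in type~II, and it completes the proof. \qed

\medskip
For the numerical example in Section~\ref{sec:results}, take $X,Y$ uniform on $[0,5/4]$ and $(t,\delta)=(0,\frac14),(\frac14,\frac14),(0,0)$.
By \eqref{eq:pent}, the success probability is $\frac{16}{25}\big((1+t)^2-\frac12(t+\delta)^2\big)$, which gives the stated values.

\subsection{Proof of Corollary \ref{cor:pop}: Inequality does not rise}

Write $P'=P(W\sqcup\AI)$ and $D=P/P'$.
The function $P'$ is nondecreasing in $W$, and so is $D$ because the job is equalizing.
By association,
\[
\mathrm{Var}(\ln P)=\mathrm{Var}(\ln P')+\mathrm{Var}(\ln D)+2\,\mathrm{Cov}(\ln P',\ln D)\ge\mathrm{Var}(\ln P').
\]
Association and Jensen's inequality give $\E P\ge\E P'\,\E D\ge\E P'\exp(\E\ln D)$.
Taking logarithms gives the claim for the mean log deviation.

If the workers are totally ordered, let $B$ be any bottom fraction of the workforce.
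Chebyshev's inequality, under the measure weighted by $P'$, gives
\[
\frac{\E[P'D\one_B]}{\E[P'D]}\le\frac{\E[P'\one_B]}{\E P'} .
\]
So the share of output produced by $B$ does not fall. \qed

\end{document}
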